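\documentclass[11pt]{article}

\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\pro}{{\mathit P}}
\newcommand{\re}{{\mathit R}}
\newcommand{\hT}{{\mathit{TO}}}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\parskip 1ex

\title{A Short Proof that SIS and LIS are Stable below the Critical Rate in Multi-hop Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chlebus, Cholvi and Kowalski stated that the scheduling policies Shortest-In-System (SIS) and Longest-In-System (LIS) are universally stable in multi-hop radio networks with proactive hearing control and link hearing latency~$h$. We give one short proof that covers both policies at every injection rate $r<1/h$. The waiting times of any packet under SIS, and those of a slowest packet under LIS read backwards, satisfy the same one-line recurrence. This yields explicit bounds on delays and queues, which imply the original bounds for SIS.

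The original statement also includes the critical rate $r=1/h$, which its proofs do not reach. By separate arguments, we show that SIS is stable at this rate and that LIS is not when $h\ge 3$. The bounds originally stated for LIS fail even at some rates below $1/h$, and ours replace them.
\end{abstract}

\section{Introduction}

In a radio network, simultaneous transmissions can collide, so a link is usable only in some rounds. Chlebus, Cholvi and Kowalski~\cite{CCK} modeled routing in such networks by assuming that each link becomes usable at least once in every $h$ rounds. An adversary injects packets together with their routes, loading each node at a rate of at most~$r$. A scheduling policy decides which of the packets waiting at a node goes next. The question is whether the number of packets in the network stays bounded. This cannot be guaranteed when $r>1/h$, so we call $1/h$ the \emph{critical rate}.

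The main result of~\cite{CCK}, Theorems~2 and~3 there, concerns two policies: Shortest-In-System (SIS), which prefers the youngest packet, and Longest-In-System (LIS), which prefers the oldest. It states that both are stable in every network at every rate $r\le 1/h$, with explicit bounds, if a node learns which links are usable before it selects a packet. This arrangement is called \emph{proactive hearing control}. In this article we simplify the proof of that result, and we correct the statement where it is false.

\paragraph{Related work.}
Adversarial queuing is due to Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}. The latter proved that SIS and LIS are stable in all wireline networks at rates below~$1$. Theirs are the simplest earlier proofs with worst-case bounds that we know, and the proofs in~\cite{CCK} are modeled on them. They treat the two policies differently. For SIS, a bound on the time spent in one queue feeds an induction that counts the packets of higher priority for every queue on a route. For LIS, the delay is bounded in terms of the number of ``active classes'' of packets, and this number is then bounded by considering the first round in which it is too large.

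In a later radio model with one queue per link, Cholvi et al.~\cite{CGJK} also treat the policies separately, handling SIS by a reduction to wireline networks with failures. Bradley~\cite[Appendix~C]{Bradley} gives fluid-model arguments for both policies in a stochastic setting.

For wireline networks at rate exactly~$1$, Gamarnik~\cite{Gamarnik} gave a distributed policy that is stable in every network, while Borodin et al.~\cite{BKRSW} showed that LIS is unstable on a ring. Ros\'en and Tsirkin~\cite{RT} proved that no online protocol both remains stable and delivers all packets against all adversaries of rate~$1$.

\paragraph{Our results.}
Theorem~\ref{thm:main} proves stability of both policies, with proactive hearing control and arbitrary tie-breaking, for every $r<1/h$. This is the range of rates that the arguments of~\cite{CCK} address. One counting lemma and one recurrence replace the four lemmas and two concluding arguments used there.

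Two ingredients come from Andrews et al.~\cite{AAFLLK}: charging a packet's waiting time to the packets that block it, and observing that under LIS fewer injection rounds can supply such packets as the packet ages. The simplification is to count blocking packets only through the interval in which they were injected and, for LIS, to follow a packet of maximum delay. The length of that interval is then the part of the packet's lifetime already spent under SIS, and the part still to be spent under LIS. The two cases differ only in the direction of time. We need no invariant for the other queues on the route, no active classes and no first-violation argument.

The remaining results concern the rate $r=1/h$. Theorem~\ref{thm:SIS} shows that SIS is stable at this rate, which completes the proof of \cite[Theorem~2]{CCK} as stated. We are not aware of an earlier proof of this fact, even for wireline networks. In contrast, \cite[Theorem~3]{CCK} cannot be proved as stated. Theorem~\ref{thm:LIS} shows that LIS is unstable at rate $1/h$ for every $h\ge3$, by a radio example in the spirit of~\cite{BKRSW,RT}. The same example refutes the numerical bounds claimed for LIS, at rates close to~$1/h$. None of our proofs relies on a cited result.

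Section~\ref{sec:prelim} recalls the model. Sections~\ref{sec:general} and~\ref{sec:below} contain the whole of the short proof. Section~\ref{sec:critical} treats the critical rate, Section~\ref{sec:regular} records two other settings to which the proofs apply, and Section~\ref{sec:conclusions} concludes.

\section{Technical Preliminaries}
\label{sec:prelim}

We use the model of~\cite{CCK} and recall the parts that we need.

\subsection{Model}

A network is a simple graph $G=(V,E)$ with $n$ nodes, in which each edge provides a link in both directions. Each node has one queue, initially empty. An execution proceeds in rounds, and \emph{time~$t$} means the end of round~$t$. Intervals consist of integers, and $|J|$ is the number of elements of an interval~$J$.

A packet is injected with a route, which is a simple path. We write $d$ for the number of links in a longest simple path of~$G$. A packet that is injected into a queue or forwarded to it in round~$t$ is in that queue at time~$t$, and may leave from round $t+1$ on. It disappears on reaching its destination. Its \emph{delay} is its delivery round minus its injection round.

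A \emph{transmission oracle} tells each node in which rounds it may transmit, and a node transmits at most one packet per round. A link $(v,w)$ is \emph{up} in a round if $v$ may transmit and $w$ would hear it. The class $\hT_h$ consists of the oracles with link hearing latency~$h$: whenever a packet waits for a link during $h$ consecutive rounds, that link is up in at least one of them.

With \emph{proactive hearing control}, denoted~$\pro$, a node considers those of its packets whose next links are up. If there are any, it forwards one of highest priority among them. Under SIS a later injection round means a higher priority, and under LIS an earlier one does. Ties are broken arbitrarily, possibly in a different way in each round.

\subsection{Network Stability}

Let $I(\tau,v)$ be the number of packets injected during an interval~$\tau$ whose routes contain the node~$v$. An adversary $\cA(b,r)$, with integer burstiness $b\ge1$ and rate $0\le r\le1$, must satisfy
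\begin{equation}
\label{eq:adm}
I(\tau,v)\le r|\tau|+b \qquad\text{for all $\tau$ and $v$.}
\end{equation}
An execution is \emph{stable} if the number of queued packets is bounded over time. A policy with $\hT_h$ and $\pro$ is \emph{stable at rate~$r$} if all its executions are stable, for every network, every oracle in~$\hT_h$ and every adversary of rate~$r$. In the terminology of~\cite{CCK}, it is \emph{universally stable} if it is stable at every rate $r\le1/h$.

\section{A general lemma}
\label{sec:general}

A \emph{rival} of a packet $p$ is a packet whose priority is at least that of~$p$, including $p$ itself. Thus a rival is injected no earlier than~$p$ under SIS, and no later than~$p$ under LIS. We say that $p$ \emph{meets} a packet at time~$t$ if both are in the same queue at that time.

\begin{lemma}
\label{lem:count}
Consider SIS or LIS with $\hT_h$ and $\pro$. Suppose that $p$ is in the queue of $v$ throughout $J=[s,t]$, and that $m$ rivals other than~$p$ are in this queue at time~$t$. Then $p$ meets at least $|J|/h+m$ rivals during~$J$, counting itself.
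\end{lemma}

\begin{proof}
The next link of $p$ is up in at least $\lfloor (t-s)/h\rfloor$ of the rounds $s+1,\dots,t$. In each of those rounds $v$ forwards a rival of~$p$, which never returns to~$v$. Adding the $m+1$ rivals present at time~$t$ gives at least $\lfloor (t-s)/h\rfloor+1+m\ge |J|/h+m$ rivals.
\end{proof}

\section{Results below the critical rate}
\label{sec:below}

\begin{theorem}
\label{thm:main}
Let $0\le r<1/h$ and $\lambda=1/(1-rh)$. Both SIS and LIS, with $\hT_h$ and~$\pro$, are stable at rate~$r$. Against $\cA(b,r)$, every delay is at most $bh(\lambda+\lambda^2+\dots+\lambda^d)$ and every queue holds at most $b\lambda^d$ packets. Under SIS, every queue also holds at most $\lceil b\lambda^{d-1}\rceil$ packets.
\end{theorem}

\begin{proof}
A violation of a bound would be visible at some finite time, after which the adversary could stop injecting. So we may assume that there are finitely many packets. By Lemma~\ref{lem:count}, all of them are delivered.

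Let $p$ be any packet in the case of SIS, and a packet of maximum delay in the case of LIS. Let it be injected in round $T_0$ and forwarded in rounds $T_1<\dots<T_\ell$, where $\ell\le d$. Its $i$th \emph{stay} is the interval $[T_{i-1},T_i)$, of length $w_i=T_i-T_{i-1}$. Consider a rival that $p$ meets during this stay.
\begin{itemize}
\item Under SIS, the rival was injected in $[T_0,T_i)$, an interval of length $w_1+\dots+w_i$.
\item Under LIS, the rival is delivered after round $T_{i-1}$ and its delay is at most $T_\ell-T_0$. So it was injected in $(T_{i-1}-(T_\ell-T_0),\,T_0]$, an interval of length $w_i+\dots+w_\ell$.
\end{itemize}
For LIS, number the $w_i$ in reverse order. For both policies, Lemma~\ref{lem:count} and~\eqref{eq:adm} now give
\[
w_i\le h z_i, \qquad\text{where } z_i=b+r(w_1+\dots+w_i) \text{ and } z_0=b.
\]
Hence $z_i=z_{i-1}+rw_i\le z_{i-1}+rhz_i$, that is, $z_i\le\lambda z_{i-1}$. Therefore $z_i\le b\lambda^i$ and $w_i\le bh\lambda^i$, which proves the bound on delays.

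If $p$ has maximum delay, then the packets in a queue at any time were injected within the last $T_\ell-T_0$ rounds. By~\eqref{eq:adm}, there are at most $z_\ell\le b\lambda^d$ of them. This proves stability.

For the last bound, let a queue hold $m+1$ packets at time~$t$ under SIS. Take $p$ to be an oldest of them, and let $t$ lie in its $i$th stay. The rivals that it meets during $J=[T_{i-1},t]$ were injected in $[T_0,t]$, so Lemma~\ref{lem:count} and~\eqref{eq:adm} give $|J|/h+m\le z_{i-1}+r|J|$. Thus $m<z_{i-1}\le b\lambda^{d-1}$, and $m+1\le\lceil b\lambda^{d-1}\rceil$.
\end{proof}

The bounds for SIS in \cite[Theorem~2]{CCK} are $k_d$ for queues and $\sum_{i=1}^d h\lambda(k_i+b)$ for delays, where $k_1=b$ and $k_{i+1}=\lambda(k_i+b)$. Since $k_1=b$ and $k_i\ge b\lambda^{i-1}+1$ for $i\ge2$, we have $k_i\ge\lceil b\lambda^{i-1}\rceil$ for all~$i$. So Theorem~\ref{thm:main} implies both of them.

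\section{Results at the critical rate}
\label{sec:critical}

At $r=1/h$ the number $\lambda$ is undefined, and the two policies behave differently.

\subsection{Shortest-In-System (SIS)}

At this rate a packet may wait forever, so we bound the number of packets directly. While a packet waits at a node, the younger packets at that node are bounded in number, and there is at least one fewer of them than the total there. This supports an induction on upper bounds for the queues, in which a bound may be infinite.

\begin{theorem}
\label{thm:SIS}
SIS with $\hT_h$ and $\pro$ is stable at every rate $r\le1/h$. The number of queued packets has a bound that depends only on the network and on~$b$.
\end{theorem}

\begin{proof}
Fix $G$ and $b$, and consider all executions of SIS with $\hT_h$ and $\pro$, for all $h$ and all $r\le1/h$. Let $q_v(s,t)$ be the number of packets injected in $[s,t]$ that are in the queue of~$v$ at time~$t$, and let $q(s,t)=\sum_v q_v(s,t)$. These numbers are $0$ when $s>t$. For a vector $c\in\{0,1,2,\dots,\infty\}^V$, say that $[s,t]$ \emph{obeys}~$c$ if $q_v(s,t')\le c_v$ for all $v\in V$ and $t'\in[s,t]$. This property passes to subintervals. Let $F(c)$ be the supremum of $q(s,t)$ over all the executions and all intervals that obey~$c$. We show that $F(c)$ is always finite. The theorem is the case $c=(\infty,\dots,\infty)$.

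The coordinatewise order on these vectors has no infinite strictly decreasing sequence. So, by induction, we may assume that $F(c')$ is finite whenever $c'\le c$ and $c'\ne c$. For an integer $y\ge0$, consider the finitely many vectors $c'$ obtained from $c$ by strictly lowering one coordinate to an integer in $[0,y+b]$. Let $f(y)$ be the largest of their values $F(c')$, or $0$ if there is no such vector. The function
\[
g(y)=y+n(b+1)+f(y)
\]
is finite and increasing, satisfies $g(y)\ge y$, and does not depend on the execution.

Let $[s,t]$ obey $c$, with $q(s,t)>0$, and let $p$ be an oldest packet counted by $q(s,t)$. Raising $s$ to the injection round of $p$ does not change $q(s,t)$, so assume that $p$ is injected in round~$s$. The stays of~$p$, cut off at time~$t$, partition $[s,t]$ into at most $d$ intervals. Let $[a,e]$ be one of them, spent at a node~$v$, and put $y=q(s,a-1)$. We claim that
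\begin{equation}
\label{eq:step}
q(s,e)\le g(y).
\end{equation}

Take $t'\in[a,e]$ and $J=[a,t']$. At time $t'$, the queue of $v$ holds $m=q_v(s,t')-1\le c_v-1$ rivals other than~$p$. Every rival that $p$ meets during $J$ is either counted by $y$ or injected during~$J$. Lemma~\ref{lem:count} and~\eqref{eq:adm} give $|J|/h+m\le y+r|J|+b$, so $m\le y+b$. All packets injected after round~$a$ are rivals other than~$p$, and hence
\[
q_v(a+1,t')\le m\le\min\{c_v-1,\;y+b\}.
\]
This minimum is an integer strictly smaller than $c_v$, whether $c_v$ is finite or not. So $[a+1,e]$ obeys one of the vectors in the definition of $f(y)$, and $q(a+1,e)\le f(y)$. Of the other packets counted by $q(s,e)$, at most $y$ were injected before round~$a$, and at most $n(b+1)$ in round~$a$. This proves~\eqref{eq:step}.

Start from $q(s,s-1)=0$ and apply~\eqref{eq:step} to the intervals in turn. We get $q(s,t)\le g^{(d)}(0)$, where $g^{(d)}$ is the $d$-fold iterate of~$g$. Hence $F(c)$ is finite.
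\end{proof}

\subsection{Longest-In-System (LIS)}

\begin{theorem}
\label{thm:LIS}
For every $h\ge3$, LIS with $\hT_h$ and $\pro$ has an unstable execution against $\cA(1,1/h)$ on a triangle.
\end{theorem}

\begin{proof}
Call the nodes $u$, $v$ and $x$, and divide the rounds into periods of length~$h$. The oracle lets $u$, $v$ and $x$ transmit only in the first, second and third round of each period, respectively. There are no collisions, so this oracle is in~$\hT_h$. The adversary injects one packet in the last round of each period, which satisfies~\eqref{eq:adm}. A packet has either type~A, with route $(u,v,x)$, or type~B, with route $(v,u,x)$.

The adversary alternates between two kinds of phases. In an A-phase it injects packets of type~A until, at the end of a period, all queued packets are of type~A. A B-phase is defined in the same way. Under LIS each packet has finitely many rivals, so by Lemma~\ref{lem:count} it is delivered. Thus every phase ends.

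At the end of a period, let $W_u$ be the number of packets in the network that $u$ has yet to forward, and define $W_v$ likewise. Each period adds one to each of these numbers and subtracts at most one, so neither decreases. Suppose that the execution is stable. Then both numbers are eventually constant, and from then on $u$ forwards a packet in the first round of every period.

At the end of an A-phase we have $W_u\le W_v$. At the end of a B-phase, $W_u-W_v$ is the number of packets in the queue of~$u$. For a sufficiently late phase this is positive, because $u$ forwards a packet in the next round. So the two constants satisfy both $W_u\le W_v$ and $W_u>W_v$, a contradiction.
\end{proof}

\begin{corollary}
\label{cor:bounds}
Fix $h\ge3$ and $b=2$. For LIS with $\hT_h$ and $\pro$ on a triangle, neither queues nor delays are bounded uniformly over the rates $r<1/h$.
\end{corollary}

\begin{proof}
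Given a positive integer $M$, choose a time $N>h$ at which some queue in the above execution holds more than $M$ packets. They were injected in distinct rounds, so one of them has delay greater than~$M$. Stop all injections after round~$N$, and let $r=1/h-1/N$. An interval with $L$ rounds in $[1,N]$ contains at most $L/h+1\le rL+2$ injections, so $\cA(2,r)$ can produce this traffic.
\end{proof}

The bounds claimed in \cite[Theorem~3]{CCK} are $D=(b+r)h(d-1)+1$ for delays and $rD+b$ for queues. Both remain bounded as $r$ approaches $1/h$, so Corollary~\ref{cor:bounds} refutes them. The last inequality in the proof of \cite[Lemma~5]{CCK}, on which they rest, does not follow from the estimate preceding it.

\section{Results for regular oracles and wireline networks}
\label{sec:regular}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:SIS} use the oracle and the hearing control only through Lemma~\ref{lem:count}. They therefore apply in two further settings.

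With \emph{reactive hearing control}, denoted~$\re$, a node that may transmit sends a packet of highest priority in its whole queue, and keeps it if it is not heard. An oracle in $\hT_h$ is \emph{regular} if, in any $h$ consecutive rounds, each node has a round in which all its outgoing links are up. In such a round, a node holding $p$ forwards a rival of~$p$, so Lemma~\ref{lem:count} holds. Hence Theorems~\ref{thm:main} and~\ref{thm:SIS} hold for $\re$ with regular oracles. This proves \cite[Theorem~7]{CCK} except for LIS at $r=1/h$. That case fails for $h\ge3$, since the oracle in Theorem~\ref{thm:LIS} is regular and produces the same execution with~$\re$ as with~$\pro$.

In the wireline model, each link has its own queue and forwards a packet of highest priority in every round in which it has one. Routes do not repeat links, and~\eqref{eq:adm} is imposed on links. Here Lemma~\ref{lem:count} holds with $h=1$. So do Theorems~\ref{thm:main} and~\ref{thm:SIS}, with links in place of nodes and with $d$ the maximum length of a route. In particular, SIS is stable at rate~$1$ in every finite wireline network.

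\section{Conclusions}
\label{sec:conclusions}

Below the critical rate, the stability of SIS and of LIS follows from one inequality, read forwards along a route for SIS and backwards for LIS. At the critical rate this symmetry breaks down. Table~\ref{tb:summary} collects the results. The bound in Theorem~\ref{thm:SIS} comes from a nested recursion, and we do not know how large the queues of SIS can actually become at that rate.

\begin{table}[h]
\centering
\begin{tabular}{|c||l|l|}
\hline
Policy & $r<1/h$ & $r=1/h$\\
\hline\hline
SIS & delay $\le bh(\lambda+\dots+\lambda^d)$, queue $\le\lceil b\lambda^{d-1}\rceil$ & stable\\
\hline
LIS & delay $\le bh(\lambda+\dots+\lambda^d)$, queue $\le b\lambda^{d}$ & unstable for $h\ge3$\\
\hline
\end{tabular}
\caption{Results for oracles in $\hT_h$ with proactive hearing control, where $\lambda=1/(1-rh)$.}
\label{tb:summary}
\end{table}

\end{document}
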